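# The price of minimum-size conditioning sets in learning Markov networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov network with graph $G$ can be learned by conditional independence tests whose conditioning sets have size at most $\kappa(G)$, the maximum pairwise connectivity, and no smaller size suffices. We ask how many tests are needed when this minimum size must be respected, and answer the question for every minor-closed class of graphs. On $n$ vertices, the number is polynomial if the class has bounded treewidth. It is $2^{\Theta(n^{1/3})}$ for every other proper minor-closed class, including planar graphs, and $2^{\Theta(n)}$ for the class of all graphs. The same trichotomy holds for conditioning sets of size $c\kappa$ whenever $1\le c<3/2$. For fixed $\kappa$, planar graphs require $\Omega(n^{\kappa-4})$ tests of size at most $\kappa$, so exhaustive testing has essentially the best exponent. In the polynomial case, we learn every graph with $O(n^{\alpha+2})$ tests of size at most $\kappa$, where the $\infty$-admissibility $\alpha$ is at most both the treewidth and the maximum degree. The earlier algorithm for bounded treewidth used tests of size up to $2\kappa$.

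## 1 INTRODUCTION

A Markov network describes the conditional independencies of a distribution by an undirected graph $G$. Constraint-based learning recovers $G$ from conditional independence tests. We make the usual two assumptions: the distribution is faithful to $G$, and every test is answered correctly. A test then reports whether a set $S$ separates two given vertices of $G$. The *size* of the test is $|S|$.

Both the sizes and the number of tests matter, since large tests need much data and numerous tests need much time. Korhonen et al. (2024) determined the best possible size. Let $\kappa(G)$ be the largest number of internally disjoint paths of length at least two between a pair of vertices. They proved that smaller tests cannot distinguish $G$ from all other graphs, and that the at most $n^{\kappa+2}$ tests of size at most $\kappa$ determine $G$. For bounded treewidth they reduced the number of tests to a polynomial, but allowed their size to reach $2\kappa$. For discrete variables, doubling the size squares the number of configurations being conditioned on.

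This suggests a question: *How many tests does it cost to insist on the minimum size, and for which graphs can minimum size be combined with polynomially many tests?*

Our main result answers this for minor-closed classes (Theorem 6.1). For every fixed $1\le c<3/2$, the optimal worst-case number of tests of size at most $c\kappa(G)$ is as follows.

| Minor-closed class | Number of tests |
|---|---|
| Bounded treewidth | $n^{O(1)}$ |
| Unbounded treewidth, but not all graphs | $2^{\Theta(n^{1/3})}$ |
| All graphs | $2^{\Theta(n)}$ |

The upper bounds are deterministic and use size at most $\kappa(G)$. The lower bounds also hold for randomized algorithms.

There are three main ingredients. First, we learn every graph with $O(n^{\alpha+2})$ tests of size at most $\kappa$, where $\alpha$ is its $\infty$-admissibility (Theorem 3.1). This removes the factor two for bounded treewidth and covers bounded degree by the same algorithm. Second, we refine the algorithm to use $2^{O(n^{1/3})}$ tests whenever a topological minor is excluded (Theorem 4.3). Third, for fixed $k\le q\le(3k-5)/2$, we construct planar graphs with $\kappa=k$ that require $\Omega(n^{3k-2q-4})$ tests of size at most $q$ (Theorem 5.1).

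The construction also shows that $\infty$-admissibility cannot be replaced by a more general parameter with the same basic closure properties (Theorem 6.2). Finally, we check that the middle row of the table is caused by the tight size restriction: it becomes polynomial for $c>3$ (Proposition 6.3).

**Related work.** The closest work is that of Korhonen et al. (2024). We use their model, their rule for stopping when $\kappa$ is unknown, and their lower-bound construction for the last row of the table. That construction contains cliques of size about $\kappa/2$, so it gives no growing exponent on any proper minor-closed class. Learning with bounded degree is classical (Koller and Friedman, 2009).

Harviainen and Parviainen (2025) study an oracle that returns all components of an induced subgraph, with no limit on the number of deleted vertices. Harviainen et al. (2026) allow erroneous answers, and Franquesa Monés et al. (2026) bound the number of tests for directed models. To our knowledge, the cost of minimum-size tests has not been determined before.

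The $\infty$-admissibility was studied by Richerby and Thilikos (2011), Dvořák (2012), and Weißauer (2019). We use two structural results from the last two papers. The wall with high-degree vertices on its boundary that underlies our lower bound is essentially Weißauer's example of a planar graph with large block number. Lemma 4.2 is in the spirit of the cut-covering results of Kratsch and Wahlström (2012), although its proof needs only maximum flows.

## 2 NOTATION

The unknown graph $G$ has a known vertex set $V$ of size $n$. We write $G\setminus S$ for the graph obtained by deleting $S$, and $N(X)$ for the vertices outside $X$ with a neighbor in $X$. A *topological minor* of $G$ is a graph of which $G$ contains a subdivision as a subgraph.

For distinct $u,v$, let $\kappa(G,u,v)$ be the maximum number of internally disjoint $u$–$v$ paths other than the edge $uv$. By Menger's theorem, it is the minimum size of a $u$–$v$ separator in $G-uv$. Its maximum over all pairs is $\kappa(G)$. Passing to a subgraph cannot increase $\kappa$.

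A test $(S,u,v)$, with $u,v\notin S$, returns Connected or Disconnected according to whether $G\setminus S$ has a $u$–$v$ path. The fewer than $n^2$ tests with a given conditioning set $S$ reveal the components of $G\setminus S$.

Let $u\in U\subseteq V$. A set $P\subseteq V\setminus\{u\}$ *screens $u$ from $U$* if the component of $u$ in $G\setminus P$ contains no other vertex of $U$. The set $P$ may intersect $U$. Let $\varphi(U)$ be the minimum size of a set that screens some $u\in U$ from $U$. The *$\infty$-admissibility* of $G$ is
$$\alpha(G)=\max_{\emptyset\ne U\subseteq V}\varphi(U).$$
By Menger's theorem, $U$ is a $(\varphi(U)+1)$-fan-set in the terminology of Weißauer (2019), whose parameter $\mathrm{adm}_\infty$ equals $\alpha+1$.

Taking $P=N(\{u\})$ shows that $\alpha$ is at most the maximum degree. It is also at most the treewidth. To see this, root an optimal tree decomposition and choose $u\in U$ whose topmost bag is deepest. The other vertices of that bag screen $u$ from $U$.

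Adding one vertex to a graph increases $\alpha$ by at most one, since the new vertex can be added to each screening set.

## 3 AN UPPER BOUND BY ADMISSIBILITY

**Theorem 3.1.** *Every graph $G$ can be learned by $O(n^{\alpha(G)+2})$ tests of size at most $\kappa(G)$, without prior knowledge of either parameter.*

The algorithm learns the edges at one vertex at a time. To find a minimum separator, it computes the part lying in an already learned region and takes the remaining part from a list of candidates.

Let $K$ be a graph and $Q\subseteq V(K)$, and let $(L,Y,R)$ be a partition of $Q$ into possibly empty parts. A set $S\subseteq V(K)$ *realizes* this partition if $S\cap Q=Y$ and $K\setminus S$ has no $L$–$R$ path. A *$p$-list for $(K,Q)$* is a family of vertex sets of size at most $p$ with the following property: whenever a partition of $Q$ is realized by a set of size at most $p$, the family contains a smallest set realizing it. All subsets of $V(K)$ of size at most $p$ form the *full* $p$-list.

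Suppose that a nonempty set $P$ screens $u$ from $U$. Let $I$ be the component of $u$ in $G\setminus P$, with $u$ itself removed. Then
$$I\cap U=\emptyset\qquad\text{and}\qquad N(I)\subseteq P\cup\{u\}.$$
Let $J$ be the graph on $I\cup P\cup\{u\}$ formed by the edges of $G$ with an endpoint in $I$.

Fix a $(|P|-1)$-list $\mathcal Z$ for $(G\setminus I,\,U\cup P)$. For $Z\in\mathcal Z$ with $u\notin Z$, and for $B\subseteq P\setminus Z$, put $A=(P\cup\{u\})\setminus(Z\cup B)$. Let $T(Z,B)$ be a smallest set $T\subseteq I$ such that $J\setminus(Z\cup T)$ has no $A$–$B$ path. Such a set exists because $T=I$ qualifies.

**Lemma 3.2.** *If $v\in P$ is not adjacent to $u$, then there are $Z$ and $B$ as above, with $v\in B$, such that $Z\cup T(Z,B)$ is a minimum $u$–$v$ separator of $G$.*

*Proof.* Let $S$ be a minimum $u$–$v$ separator. A $u$–$v$ path that avoids $P\setminus\{v\}$ has its interior in $I$. Hence $(S\cap I)\cup(P\setminus\{v\})$ is also a separator, and minimality gives $|S\setminus I|\le |P|-1$.

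Partition $U\cup P$ into the part $L$ lying in the component of $u$ in $G\setminus S$, the part $Y$ lying in $S$, and the rest $R$. The set $S\setminus I$ realizes this partition in $G\setminus I$. Thus some $Z\in\mathcal Z$ with $|Z|\le|S\setminus I|$ realizes it too.

Take $B=R\cap P$. Then $v\in B$ and $u\in A\subseteq L$. The sets $Z$ and $S$ agree on $P\cup\{u\}$, so $S\cap I$ is a candidate in the definition of $T=T(Z,B)$. Therefore $|Z\cup T|\le|S|$.

Suppose that a $u$–$v$ path avoids $Z\cup T$. It contains an $A$–$B$ subpath with no inner vertex in $P\cup\{u\}$. Since $N(I)\subseteq P\cup\{u\}$, this subpath lies entirely in $J$ or entirely in $G\setminus I$. The first case contradicts the choice of $T$, and the second contradicts the choice of $Z$. ∎

*Proof of Theorem 3.1.* The algorithm runs in rounds $k=0,1,\dots$. Round $k$ starts with $U=V$ and with $F$ equal to the complete graph on $V$. Whenever a test returns Disconnected, the tested pair is deleted from $F$. Thus $F$ is always a supergraph of $G$. While $U\ne\emptyset$, we repeat two steps.

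1. For $p=0,1,\dots,k$ in turn, take a $p$-list for $(G,U)$ and run all tests whose conditioning sets belong to it. Go to Step 2 as soon as a listed set $P$ is found to screen some $u\in U$ from $U$. If no value of $p$ succeeds, end the round.
2. If $P\ne\emptyset$, compute the sets $T(Z,B)$, reading the edges of $J$ from $F$. For each choice with $|Z\cup T(Z,B)|\le k$ and each $v\in B$, run the test $(Z\cup T(Z,B),u,v)$. In all cases, remove $u$ from $U$.

The set $I$ needed in Step 2 is known from the tests in Step 1.

**Claim 3.3.** *If $\kappa(G)\le k$, then throughout round $k$ the graphs $F$ and $G$ agree on all pairs with an endpoint outside $U$, and the round ends with $F=G$.*

*Proof of the claim.* The agreement holds initially. Suppose it holds when Step 2 begins. Since $I\cap U=\emptyset$, the graph $J$ is read correctly. The pairs $uv$ with $v\in U\setminus(P\cup\{u\})$ have already been deleted by tests with conditioning set $P$. By Lemma 3.2, Step 2 deletes every non-edge $uv$ with $v\in P$. So the agreement survives the removal of $u$.

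If $U$ becomes empty, then $F=G$. Otherwise the round ends after testing a whole $k$-list for $(G,U)$. Any two nonadjacent vertices of $U$ have a separator of size at most $k$. It realizes a partition of $U$ with one of them in $L$ and the other in $R$, so some listed set separates them. Again $F=G$. ◁

After round $k$, we output $F$ if $\kappa(F)\le k$. In that case $\kappa(G)\le k$, and the output is correct by the claim. If $\kappa(F)>k$, the claim implies $\kappa(G)>k$, and we start the next round. The last round is therefore $k=\kappa(G)$, and no test has larger size.

To count tests, use full lists and store answers instead of repeating tests. Step 1 never goes beyond $p=\varphi(U)\le\alpha$, so all its executions together use $O(n^{\alpha+2})$ tests. Step 2 is executed at most $n^2$ times. With $1\le p=|P|\le\alpha$, one execution uses at most
$$p\,2^p\sum_{j<p}\binom nj=O(n^{p-1})$$
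tests. The implied constant is absolute, because $\sum_{j\le r}\binom nj\le(en/r)^r$ for $1\le r\le n$. ∎

The exponent is optimal up to an additive constant: Theorem 4.1 of Korhonen et al. (2024) gives a lower bound of $\Omega(n^{w-3})$ for each fixed pathwidth $w\ge3$.

## 4 EXCLUDED TOPOLOGICAL MINORS

When a topological minor is excluded, large sets contain vertices that are cheap to screen.

**Lemma 4.1** (Weißauer, 2019, Theorem 13). *For every graph $M$ there is $\gamma>0$ such that, in every $n$-vertex graph excluding $M$ as a topological minor, each nonempty vertex set $U$ satisfies $\gamma|U|\varphi(U)^2\le n$.*

Since $\varphi(U)<|U|$, this gives $\alpha=O(n^{1/3})$, and Theorem 3.1 yields $2^{O(n^{1/3}\log n)}$ tests. We remove the logarithm by constructing lists whose length depends on $|Q|$ instead of $n$.

**Lemma 4.2.** *A $p$-list for $(K,Q)$ with at most $\big(\sum_{j\le p}\binom{|Q|}{j}\big)^4$ members can be computed from the edges of $K$ that have an endpoint outside $Q$.*

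*Proof.* For $Y\subseteq Q$, form a flow network as follows. Delete $Y$ and all edges inside $Q$. Replace each vertex $x\notin Q$ by an arc $x^-\to x^+$ of capacity one. Keep each $x\in Q\setminus Y$ as a single node $x^-=x^+$. Replace each remaining edge $xy$ by arcs $x^+\to y^-$ and $y^+\to x^-$ of infinite capacity.

For disjoint $A,B\subseteq Q\setminus Y$, every $A$–$B$ path uses a unit arc, so minimum cuts consist of unit arcs. Recall that the set of nodes reachable from $A$ in the residual network is the same for all maximum $A$–$B$ flows, and that the arcs leaving this set form a minimum cut. Let $C_Y(A,B)$ be the set of vertices corresponding to these arcs.

Our list consists of all sets
$$Y\cup C_Y(A_0\cup A_1,B)$$
of size at most $p$. Here $Y,A_0,A_1,B$ range over the subsets of $Q$ of size at most $p$ for which the expression is defined. The list has the stated length and uses only the permitted edges.

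Let $S$ be a smallest set realizing $(L,Y,R)$, with $|S|\le p$, and put $C=C_Y(L,R)$. The arcs of $S\setminus Y$ meet all $L$–$R$ paths in the network, so $|C|\le|S|-|Y|$.

The set $Y\cup C$ also realizes the partition. Indeed, a shortest $L$–$R$ path in $K\setminus(Y\cup C)$ would have no inner vertex in $Q$. It could not be a single edge, since $S$ realizes the partition. It would therefore give a path in the network avoiding the cut.

It remains to show that $Y\cup C$ is listed. Choose a maximum $L$–$R$ flow that is a sum of $|C|$ unit path flows. Let $A_0\subseteq L$ and $B\subseteq R$ be the sets of starts and ends of these paths. For each $x\in C$, the node $x^-$ is reachable in the residual network from some vertex of $L$, while $x^+$ is reachable from none. Put one such vertex into $A_1$ for each $x$, and let $A=A_0\cup A_1$. Each of $A_0,A_1,B$ has size at most $|C|\le p$.

The chosen flow is an $A$–$B$ flow. It is maximum because the arcs of $C$ separate $A$ from $B$. In its residual network, $A$ reaches $x^-$ but not $x^+$ for every $x\in C$. Hence $C\subseteq C_Y(A,B)$. Both sets have size equal to the flow value, so they coincide. ∎

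**Theorem 4.3.** *For every fixed graph $M$, the graphs $G$ excluding $M$ as a topological minor can be learned by $2^{O(n^{1/3})}$ tests of size at most $\kappa(G)$.*

*Proof.* With $\gamma$ from Lemma 4.1, define
$$p_m=\min\Big\{m,\ \Big\lceil\sqrt{n/(\gamma m)}\Big\rceil\Big\}\qquad(1\le m\le n).$$
Then $\varphi(U)\le p_{|U|}$. Run the algorithm of Section 3 with two changes. Compute all lists by Lemma 4.2, reading the required edges from $F$. Also end a round if Step 1 is about to use a value $p>p_{|U|}$.

Suppose $\kappa(G)\le k$. Every edge needed to compute a list has an endpoint outside $U$, so the induction in Claim 3.3 shows that all lists are valid. If $P$ screens $u$ from $U$, it realizes the partition
$$\big(\{u\},\ P\cap U,\ U\setminus(P\cup\{u\})\big),$$
and every set realizing this partition screens $u$. Thus Step 1 never goes beyond $p=\varphi(U)$, and the new stopping condition is not triggered. Claim 3.3 continues to hold.

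When $\kappa(G)>k$ the lists may be invalid, but $F$ remains a supergraph of $G$. This is all that the decision after the round requires. The algorithm is therefore correct and uses tests of size at most $\kappa(G)$.

Consider an iteration in any round, and put $m=|U|$ and $x=m/p_m\ge1$. Since $|U\cup P|\le2m$, each list has at most
$$\Big(\sum_{j\le p_m}\binom{2m}{j}\Big)^4\le(2ex)^{4p_m}$$
members. The iteration uses at most $n^{O(1)}2^{p_m}(2ex)^{4p_m}$ tests. Now $p_m^3x=p_m^2m=O(n)$, so
$$p_m\log(2ex)=O\big(n^{1/3}x^{-1/3}\log(2ex)\big)=O(n^{1/3}).$$
There are at most $n^2$ iterations. ∎

## 5 A LOWER BOUND FOR PLANAR GRAPHS

We hide the neighbors of one vertex $a$ among many vertices placed along a wall, and attach $a$ to both ends of the wall. This raises the connectivity between the candidate neighbors by only one. However, a test can learn about the hidden edges only if it leaves $a$ undeleted, and then many more paths are available through $a$.

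**Theorem 5.1.** *Let $k\le q\le m$ be integers with $D=3k-2q-4\ge1$. There is a family of planar graphs on a common set of at most $4k^2m$ vertices, all with $\kappa=k$, with the following property. Any algorithm that learns each member with probability at least $2/3$, by tests of size at most $q$, needs at least*
$$\frac13\Big(\frac mq\Big)^{D}$$
*tests in the worst case.*

*Proof.* Set $h=k-1$ and $s=q-k+2$. The hypotheses give $k\ge5$ and $2\le s\le h$, and
$$h+s=q+1,\qquad 2s+D=k.$$

Take a wall with vertices $(r,x)$, where $1\le r\le h$ and $1\le x\le4hm$. It has all horizontal edges $(r,x)(r,x+1)$, and the vertical edges $(r,x)(r+1,x)$ with $r+x$ even. Call $\{(r,2j-1),(r,2j)\}$ the *cell* in row $r$ and column $j$. Contracting the cells gives a full $h\times2hm$ grid, so disjoint paths in this grid lift to disjoint paths in the wall. Below, "column" means a column of cells.

For $1\le i\le m$, add a vertex $b_i$ adjacent to the vertices $(1,2j)$ with $2h(i-1)<j\le2hi$. Call the resulting graph $W$, and let $\mathcal B=\{b_1,\dots,b_m\}$.

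For $X\subseteq\mathcal B$, obtain $G_X$ from $W$ by adding a vertex $a$ adjacent to all of $X$, and to $(r,1)$ and $(r,4hm)$ for $1\le r\le s$. Our family consists of the graphs $G_X$ with $|X|=D$. They have $4h^2m+m+1\le4k^2m$ vertices.

To draw $G_X$ in the plane, place $\mathcal B$ above the wall and $a$ above $\mathcal B$. Route the edges from $a$ to the wall around its left and right sides.

**Claim 5.2.** *For $i<j$, the graph $G_\emptyset$ has $q+1$ paths from $b_i$ to $b_j$, no two of which share an inner vertex other than $a$. Exactly $h$ of them avoid $a$.*

*Proof of the claim.* For $1\le r\le h$, start at $b_i$ and descend column $2hi-r+1$ to row $r$. Move right to column $2h(j-1)+r$, and ascend to $b_j$. These $h$ paths are nested and internally disjoint. They use only columns from $2hi-h+1$ to $2hj-h$.

For $1\le r\le s$, start at $b_i$ and descend column $2h(i-1)+r$ to row $r$. Follow that row to its left end, and pass through $a$ to its right end. Then move left to column $2hj-r+1$, and ascend to $b_j$.

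The parts of these $s$ paths before $a$ are nested and use columns at most $2hi-h$. The parts after $a$ are nested and use columns at least $2hj-h+1$. Together we obtain $h+s=q+1$ paths as required. ◁

**Claim 5.3.** *If $|X|=D$, then $\kappa(G_X)=k$.*

*Proof of the claim.* Wall vertices have degree at most three, and $a$ has degree $2s+D=k$. So any pair containing one of these vertices has connectivity at most $k$. For $i<j$, the vertex $a$ together with the $h$ vertices $(r,4hi)$ separates $b_i$ from $b_j$. Hence $\kappa(G_X)\le k$. Conversely, Claim 5.2 supplies $h+1=k$ internally disjoint paths from $b_1$ to $b_2$. ◁

**Claim 5.4.** *If $|S|\le q$ and $X\not\subseteq S$, then $G_X\setminus S$ and $G_{\mathcal B}\setminus S$ have the same components.*

*Proof of the claim.* If $a\in S$, the two graphs are equal. Otherwise choose $b_i\in X\setminus S$. For every other $b_j\notin S$, one of the $q+1$ paths between $b_i$ and $b_j$ in Claim 5.2 avoids $S$. Thus all of $\mathcal B\setminus S$ lies in the component of $a$ in $G_X\setminus S$. The additional edges of $G_{\mathcal B}\setminus S$ lie within that component. ◁

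Consider an algorithm that makes at most $t$ tests, each of size at most $q$, on every member of the family. Fix its random choices. Define a reference run by answering its tests according to $G_{\mathcal B}$, stopping it if it attempts to exceed either limit.

Choose $X$ uniformly among the $D$-element subsets of $\mathcal B$. A fixed conditioning set of size at most $q$ contains $X$ with probability at most
$$\binom qD\Big/\binom mD\le(q/m)^D.$$
If no conditioning set of the reference run contains $X$, then by Claim 5.4 the run on $G_X$ is the reference run. Its output is correct for at most one $X$. Averaging over the random choices gives
$$\frac23\le t\,(q/m)^D+\binom mD^{-1}.$$
Since $1\le D<m$, we have $\binom mD\ge m\ge5$, and the bound follows. ∎

For $q=k$ and fixed $k\ge5$, the theorem gives $\Omega(n^{k-4})$ tests, compared with the exhaustive upper bound $n^{k+2}$. By Claim 5.4, it remains valid if a single test returns all components of $G\setminus S$.

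## 6 CLASSES OF GRAPHS

For a class $\mathcal C$ and a constant $c\ge1$, consider algorithms that learn every $G\in\mathcal C$ by tests of size at most $c\kappa(G)$. Let $t_c(\mathcal C,n)$ be their least worst-case number of tests on graphs with at most $n$ vertices. The next two theorems hold both for deterministic algorithms and for randomized ones with success probability $2/3$.

**Theorem 6.1.** *Let $\mathcal C$ be minor-closed and let $1\le c<3/2$.*

1. *If all graphs in $\mathcal C$ have treewidth at most $w$, then $t_c(\mathcal C,n)=O(n^{w+2})$.*
2. *If $\mathcal C$ has unbounded treewidth and omits some graph, then $t_c(\mathcal C,n)=2^{\Theta(n^{1/3})}$.*
3. *If $\mathcal C$ contains all graphs, then $t_c(\mathcal C,n)=2^{\Theta(n)}$.*

*Proof.* Part 1 follows from Theorem 3.1.

In part 2, an omitted graph is also excluded as a topological minor, so Theorem 4.3 gives the upper bound. Excluding a planar minor bounds the treewidth (Robertson and Seymour, 1986), so $\mathcal C$ contains every planar graph. For large $n$, apply Theorem 5.1 with
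$$k=\lfloor(n/12)^{1/3}\rfloor,\qquad q=\lfloor ck\rfloor,\qquad m=2q.$$
The graphs have at most $12k^3\le n$ vertices, and they require at least $\frac13\,2^{(3-2c)k-4}$ tests.

In part 3, there are at most $n^22^n$ distinct tests, which bounds the number used by Theorem 3.1. For the lower bound we use the construction in Theorem 4.1 of Korhonen et al. (2024), with different parameters. Let $h=\lfloor n/6\rfloor$. Order $6h$ vertices uniformly at random, and join two vertices when their positions differ by at most $h$. Then $\kappa\le2h$, so tests have size at most $3h$.

Deleting a set $S$ leaves this graph connected unless $S$ contains $h$ consecutive vertices. For fixed $S$ with $|S|\le3h$, that has probability at most $6h\,2^{-h}$. Use a reference run in which every answer is Connected. Its output equals the random graph with probability at most $1/2$. An algorithm with $t$ tests therefore succeeds with probability at most $6ht\,2^{-h}+1/2$, which forces $t\ge2^h/(36h)$. ∎

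Beyond minor-closed classes, admissibility takes over the role of treewidth. Let $\mathcal C^+$ consist of the graphs that have a vertex whose deletion leaves a member of $\mathcal C$.

**Theorem 6.2.** *Let $\mathcal C$ be closed under topological minors and let $1\le c<3/2$. If $\alpha$ is bounded on $\mathcal C$, then $t_c(\mathcal C^+,n)=n^{O(1)}$. Otherwise, $t_c(\mathcal C^+,n)=2^{\Omega(n^{1/3})}$.*

*Proof.* If $\alpha$ is bounded on $\mathcal C$, it is bounded on $\mathcal C^+$, and Theorem 3.1 applies.

For the other direction we use a result of Dvořák (2012), in the form given by Weißauer (2019, Theorem 3 and Corollary 11). It states that if a graph has a plane drawing with all vertices of degree greater than three on the outer face, then $\alpha$ is bounded on the graphs excluding it as a topological minor.

Every graph $W$ from Section 5 has such a drawing. Thus, if $\alpha$ is unbounded on $\mathcal C$, all these graphs belong to $\mathcal C$, and all graphs $G_X$ belong to $\mathcal C^+$. The parameters used in part 2 of Theorem 6.1 give the lower bound. ∎

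Consequently, Theorem 3.1 cannot be extended within the following natural family of parameters. Suppose that a parameter is monotone under topological minors and, like treewidth, grows by a bounded amount when a vertex is added. If bounding it guarantees polynomially many tests of size at most $\kappa$, then bounding it also bounds $\alpha$.

We finish by showing that Theorem 6.1 needs an upper limit on $c$. A graph is *$d$-degenerate* if each of its nonempty subgraphs has a vertex of degree at most $d$. Every proper minor-closed class has bounded degeneracy (Mader, 1967).

**Proposition 6.3.** *If $\mathcal C$ has bounded degeneracy and $c>3$, then $t_c(\mathcal C,n)=n^{O(1)}$.*

*Proof.* Let $d\ge1$ bound the degeneracy and put $k=\kappa(G)$. Fix $0<\varepsilon<c-3$, and let $\ell=\lceil2d+4d/\varepsilon\rceil$.

**Claim 6.4.** *Every nonempty $U\subseteq V$ contains a vertex of degree at most $\ell$ in $G[U]$ that can be screened from $U$ by at most $(2+\varepsilon)(k+2)$ vertices.*

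*Proof of the claim.* Let $B\ne\emptyset$ be the set of vertices of degree at most $\ell$ in $G[U]$. Choose an inclusion-minimal set $X\subseteq V$ that meets $B$ and has $|N(X)|\le2k+2$. One exists because $V$ qualifies.

Suppose that $X$ contains distinct $x,y\in B$. There is a partition $(L,S,R)$ of $V$ with $x\in L$, $y\in R$, $|S|\le k$, and no $L$–$R$ edge except possibly $xy$. By symmetry, assume $|N(X)\cap L|\le k+1$. Then
$$N(X\cap L)\subseteq(N(X)\cap L)\cup S\cup\{y\}$$
has size at most $2k+2$, contradicting minimality. Hence $X\cap B$ is a single vertex $u$.

Let $A=(X\cap U)\setminus\{u\}$. All edges of $G[U]$ that meet $A$ lie within $A\cup\{u\}\cup N(X)$. Degeneracy gives $\ell|A|\le2d(|A|+2k+3)$, so $|A|\le\varepsilon(k+2)$. The set $A\cup N(X)$ screens $u$ from $U$ and has the required size. ◁

Start with $U=V$, and maintain the graph $H$ on $V$ formed by the edges of $G$ with an endpoint outside $U$. For each $u\in U$, try all choices of at most $\ell$ neighbors of $u$ in $U$. For each choice, add these edges to a copy of $H$ and compute a smallest set screening $u$ from $U$ there.

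For the correct neighborhood, screening in this graph is equivalent to screening in $G$, because a path from $u$ can be stopped at the next vertex of $U$ that it visits. Test the candidate sets in order of increasing size until one, say $P$, screens its vertex $u$ in $G$. By the claim, $|P|\le(2+\varepsilon)(k+2)$.

All neighbors of $u$ in $U$ lie in $P$. For each $v\in P\cap U$, take a minimum $u$–$v$ separator $T$ in $H$, so that $|T|\le k$. Run the test $((P\setminus\{v\})\cup T,u,v)$. A $u$–$v$ path avoiding $P\setminus\{v\}$ is either the edge $uv$ or a path of $H$, so this test decides whether $uv$ is an edge. Update $H$ and remove $u$ from $U$.

In total we use $n^{\ell+O(1)}$ tests of size at most $(3+\varepsilon)(k+2)$. This size is at most $ck$ once $k$ exceeds a constant $k_0$. Running rounds $0,\dots,k_0$ of the algorithm of Section 3 beforehand handles the remaining graphs with polynomially many tests. ∎

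## 7 CONCLUSION

Among minor-closed classes, minimum-size conditioning sets are compatible with polynomially many tests exactly when the treewidth is bounded. Every other proper minor-closed class costs $2^{\Theta(n^{1/3})}$ tests, and enlarging the conditioning sets by any factor below $3/2$ does not change this.

We have not located the factor at which the cost becomes polynomial. For planar graphs, Theorem 6.1 and Proposition 6.3 place it between $3/2$ and $3$. Is it $3/2$? More precisely, for fixed $k\le q\le3k/2$, can planar graphs with $\kappa\le k$ be learned by $n^{3k-2q+O(1)}$ tests of size at most $q$? Theorem 5.1 shows that this exponent would be optimal up to an additive constant, and exhaustive testing attains it at $q=k$.
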